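\documentclass[a4paper,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\subjclass[2020]{60J25, 91A22, 60K35}
\keywords{Garbage disposal game; Fermi function; payoff dispersion;
Bonabeau model; exponential identity}

\title[A Short Proof of Payoff Polarization]{A Short Proof of Payoff Polarization in a Stochastic Garbage Disposal Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\begin{abstract}
In Li's stochastic garbage disposal game, neighbors in a finite graph compete at Poisson times, and the winner, chosen by the Fermi rule, gains payoff and passes garbage to the loser. The main theorem on this model says that, on any graph with at least one edge, the sum of the squared payoffs almost surely grows at least linearly in time. We give a short proof, with the same hypotheses and the same constant. It applies Markov's inequality to one exact identity and needs no generator, variance estimate or martingale theorem. The corollaries on polarization, the payoff range and two agents follow quickly. We also show that the separate claim that complete disposal concentrates all garbage on one agent is true for complete graphs but false for general connected graphs.
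\end{abstract}

\maketitle

\section{Introduction}

When each victory makes the next one more likely, a population of equals can split into strong and weak agents. Bonabeau, Theraulaz and Deneubourg \cite{BTD} modeled this effect by letting the outcome of a fight depend on the difference of two scores through a Fermi function. Weisbuch and Stauffer \cite{WS} simulated a version with agents fixed on a lattice. Li \cite[Lemma~10]{LiBonabeau} showed that the dispersion of the scores is a submartingale in a variant without forgetting.

The stochastic garbage disposal game of Li \cite{Li} adds an unwanted resource to such dynamics. Each edge of a finite graph $G=([n],E)$ hosts contests at rate one. The winner takes an amount $a$ of payoff from the loser and hands over a fraction $\alpha$ of its garbage. Writing $V_t$ for the sum of the squared payoffs, the main theorem \cite[Theorem~1]{Li} states that
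\[
\liminf_{t\to\infty}\frac{V_t}{t}\geq 2a^2|E|\qquad\text{a.s.}
\]
The argument in \cite{Li}, the only earlier one we know, has four lemmas: a drift computation, a Dynkin decomposition, a quadratic variation bound and a martingale strong law. The last two need a correction, which we describe in Section~\ref{sec:discussion}.

Our first aim is to prove this theorem directly. A contest changes $V_t$ by $2a^2+2aD$, where $D$ is the winner's payoff minus the loser's. Under the Fermi rule with parameter $\beta$, weighting by $e^{-\beta D}$ merely exchanges the probabilities of the two outcomes, so this weight has conditional mean one. Markov's inequality then prevents the sum of the $D$'s from being very negative, and the theorem reduces to counting contests.

The device is classical. It is de Moivre's trick for the gambler's ruin, and in statistical physics it gives the integral fluctuation theorem; see Seifert \cite{Seifert} and Neri, Rold\'an and J\"ulicher \cite{NRJ}. For a related group competition, Li \cite[Lemma~5]{LiGroup} uses a stopped exponential supermartingale of a single payoff difference, together with a martingale strong law. What we add is the observation that, on every graph, the exponent in the exact identity is a constant multiple of $V_t-V_0-2a^2N_t$, where $N_t$ is the number of contests.

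Our second aim is to settle the other theorem of \cite{Li}, which is logically independent of the first. It asserts that for $\alpha=1$ all garbage eventually lies with one agent on every connected graph \cite[Theorem~5]{Li}. This fails already on the path with three vertices.

In summary, this paper contains:
\begin{itemize}
\item a short, self-contained proof of the linear lower bound on payoff dispersion, at full strength;
\item short proofs of its three corollaries, with a better constant for the payoff range when $n\geq3$;
\item a proof of concentration under complete disposal on complete graphs, and counterexamples on bipartite graphs.
\end{itemize}

Section~\ref{sec:model} recalls the model and Section~\ref{sec:main} states the results. Section~\ref{sec:proofs} proves them, and Section~\ref{sec:discussion} compares the proofs with those of \cite{Li}.

\section{Model}\label{sec:model}

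Let $G=([n],E)$ be a simple undirected graph on $[n]=\{1,\ldots,n\}$ with at least one edge. It need not be connected. Agent $i$ has a garbage load $x_i(t)\geq0$ and a payoff $P_i(t)\in\mathbb R$. The initial state is arbitrary, subject to $\sum_iP_i(0)=0$; if it is random, we condition on it. Fix $a>0$, $\beta>0$ and $\alpha\in(0,1]$.

The edges carry independent Poisson clocks of rate one. When the clock of $\{i,j\}$ rings, the two agents interact. Given the past, $i$ wins with probability
\[
p_{ij}=\frac{1}{1+e^{-\beta(P_i-P_j)}},
\]
computed from the payoffs just before the ring, and $j$ wins with probability $p_{ji}=1-p_{ij}$. Equivalently, the odds are
\begin{equation}\label{eq:odds}
p_{ij}/p_{ji}=e^{\beta(P_i-P_j)}.
\end{equation}
A win by $i$ over $j$ produces the update
\[
(P_i,P_j)\mapsto(P_i+a,\,P_j-a),
\qquad
(x_i,x_j)\mapsto\bigl((1-\alpha)x_i,\;x_j+\alpha x_i\bigr),
\]
and changes nothing else. Thus the total payoff stays zero and the total garbage $M=\sum_ix_i(0)$ is conserved. We take paths to be right-continuous, a convention that affects none of the results.

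The \emph{payoff dispersion}, the \emph{payoff range} and the largest load are
\[
V_t=\sum_{i=1}^nP_i(t)^2,\qquad
R_t=\max_iP_i(t)-\min_iP_i(t),\qquad
x_{(n)}(t)=\max_ix_i(t).
\]
The number $N_t$ of interactions in $[0,t]$ is a Poisson process of rate $|E|$, so $N_t/t\to|E|$ almost surely by the law of large numbers.

\section{Main Results}\label{sec:main}

The results are numbered as their counterparts in \cite{Li}. We begin with the main theorem and its consequences.

\begin{theorem}[Linear lower bound on payoff dispersion]\label{thm:main}
Almost surely,
\[
\liminf_{t\to\infty}\frac{V_t}{t}\geq2a^2|E|,
\]
and hence $V_t\to\infty$.
\end{theorem}

\begin{corollary}[Polarization]\label{cor:polar}
Almost surely, $\max_iP_i(t)\to+\infty$ and $\min_iP_i(t)\to-\infty$.
\end{corollary}

\begin{corollary}[Payoff range]\label{cor:range}
Almost surely,
\[
\liminf_{t\to\infty}\frac{R_t}{\sqrt t}
\geq2a\sqrt{\frac{2|E|}{n}}
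\geq2a\sqrt{\frac{|E|}{n-1}}.
\]
\end{corollary}

\begin{corollary}[Two agents]\label{cor:two}
Let $G$ be a single edge on two vertices, and let $\alpha\in(0,1]$. Almost surely, some agent $I\in[2]$ wins all but finitely many interactions, and $x_I(t)\to0$ and $x_{3-I}(t)\to M$.
\end{corollary}

The smaller constant in Corollary~\ref{cor:range} is the one in \cite{Li}. The next theorem corrects \cite[Theorem~5]{Li}.

\begin{theorem}[Garbage concentration depends on the graph]\label{thm:garbage}
\leavevmode
\begin{enumerate}
\item[(i)] If $\alpha=1$ and $G$ is complete, then almost surely $x_{(n)}(t)=M$ for all large $t$.
\item[(ii)] Let $G$ be bipartite, and let $u,v$ be distinct agents on the same side with positive initial loads. For every $\alpha\in(0,1]$ and all initial payoffs, with positive probability
\[
x_{(n)}(t)\leq M-\min\{x_u(0),x_v(0)\}<M\qquad\text{for all }t\geq0.
\]
\end{enumerate}
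\end{theorem}

Part (ii) applies, for instance, to every tree with $n\geq3$ and equal positive initial loads.

\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{Payoff Dispersion}

Let $D_k$ be the winner's payoff minus the loser's payoff just before the $k$th interaction. Put $S_k=D_1+\cdots+D_k$ and $S_0=0$.

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Since $(y+a)^2+(z-a)^2=y^2+z^2+2a^2+2a(y-z)$, summing over the interactions gives
\begin{equation}\label{eq:V}
V_t=V_0+2a^2N_t+2aS_{N_t}.
\end{equation}
Let $\mathcal G_k$ be generated by the first $k-1$ interactions, including their outcomes, and by the edge $\{i,j\}$ of the $k$th. By \eqref{eq:odds},
\begin{equation}\label{eq:one}
\mathbb E\bigl[e^{-\beta D_k}\bigm|\mathcal G_k\bigr]
=p_{ij}\,\frac{p_{ji}}{p_{ij}}+p_{ji}\,\frac{p_{ij}}{p_{ji}}=1.
\end{equation}
As $S_{k-1}$ is $\mathcal G_k$-measurable, induction gives $\mathbb E[e^{-\beta S_k}]=1$. By Markov's inequality,
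\[
\mathbb P\bigl(S_k\leq-\sqrt k\bigr)\leq e^{-\beta\sqrt k}.
\]
This is summable, so by the Borel--Cantelli lemma, almost surely $S_k>-\sqrt k$ for all large $k$. Hence \eqref{eq:V} gives
\begin{equation}\label{eq:lower}
V_t\geq2a^2N_t-2a\sqrt{N_t}\qquad\text{for all large }t.
\end{equation}
Divide by $t$ and use $N_t/t\to|E|$.
\end{proof}

\begin{proof}[\bf Proof of Corollaries~\ref{cor:polar} and~\ref{cor:range}]
Put $A=\max_iP_i(t)$ and $B=-\min_iP_i(t)$. Since the payoffs sum to zero, we have $0\leq A\leq(n-1)B$, $0\leq B\leq(n-1)A$, and
\[
0\leq\sum_{i=1}^n\bigl(A-P_i(t)\bigr)\bigl(B+P_i(t)\bigr)=nAB-V_t,
\]
which is the Bhatia--Davis inequality \cite{BD}. Consequently,
\[
V_t\leq n(n-1)\min\{A,B\}^2
\qquad\text{and}\qquad
V_t\leq\frac n4(A+B)^2=\frac n4R_t^2.
\]
Both corollaries now follow from Theorem~\ref{thm:main} and $2/n\geq1/(n-1)$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:two}]
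Here $P_2=-P_1$, so $D_k^2$ is twice the dispersion after $k-1$ interactions. By \eqref{eq:lower}, almost surely $|D_k|>a\sqrt k$ for all large $k$. By \eqref{eq:one} and Markov's inequality, $\mathbb P(D_k\leq-a\sqrt k)\leq e^{-\beta a\sqrt k}$, which is summable. Therefore, almost surely, $D_k>0$ for all large $k$. From some interaction onward, then, the agent $I$ who is ahead always wins and so stays ahead. Each further interaction multiplies $x_I$ by $1-\alpha$. Thus $x_I(t)\to0$ and $x_{3-I}(t)=M-x_I(t)\to M$.
\end{proof}

\subsection{Fermi Dynamics on Complete and Bipartite Graphs}

On a complete graph, two holders of garbage can always meet. On a bipartite graph, one side may lose forever, which keeps its loads apart. This is the checkerboard pattern seen in the simulations of \cite{WS}.

\begin{proof}[\bf Proof of Theorem~\ref{thm:garbage}]
(i) Call an agent with positive load a holder. When $\alpha=1$, an interaction leaves all the garbage of the pair with the loser. The number of holders therefore never increases, and it drops whenever two holders meet. As long as there are at least two holders, the next edge to ring joins two of them with conditional probability at least $1/|E|$. Hence, almost surely, at most one holder remains after finitely many interactions.

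(ii) Let $U$ and $W$ be the two sides, with $u,v\in W$. For an edge $e=\{i,j\}$ with $i\in U$ and $j\in W$, put $d_e=P_i(0)-P_j(0)$. Suppose that all interactions so far have been won by members of $U$, and that $m$ of them took place on $e$. Payoffs in $U$ have never fallen and payoffs in $W$ have never risen, so $P_i-P_j\geq d_e+2am$. Condition on the clocks and multiply the successive winning probabilities. This gives
\[
\mathbb P(\text{every winner belongs to }U)
\geq\prod_{e\in E}\prod_{m=0}^{\infty}\frac{1}{1+e^{-\beta(d_e+2am)}}.
\]
The product is positive because $E$ is finite and $\sum_me^{-2a\beta m}<\infty$. On this event the loads of $u$ and $v$ never decrease. Every agent is different from at least one of $u,v$, and so always holds at most $M-\min\{x_u(0),x_v(0)\}$.
\end{proof}

\section{Discussion and Future Research}\label{sec:discussion}

The proof of Theorem~\ref{thm:main} in \cite{Li} subtracts the integrated generator from $V_t-V_0$ to obtain a martingale $Y_t$, and claims that $\langle Y\rangle_t=O(t)$ and $Y_t/t\to0$ \cite[Lemmas~8 and~9]{Li}. The quadratic variation is computed there from the conditional variances of the jumps, whereas it is given by their conditional second moments. The difference matters. For two agents, Corollary~\ref{cor:two} gives $D_k\sim2ak$. The $k$th jump of $Y$ thus has size $2a^2+2aD_k\sim4a^2k$ and occurs at a time asymptotic to $k$, so $Y_t/t$ does not converge.

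That argument can be repaired by passing to discrete time and centering each $D_k$ given $\mathcal G_k$. The repaired proof uses \eqref{eq:V} and the law of large numbers for $N_t$, as ours does. It also needs the sign of the conditional mean, a uniform bound on the conditional variance, and a strong law for martingales. Here those three steps are replaced by the identity \eqref{eq:one} and a first-moment bound.

The same identity gives an estimate valid at all times. By \eqref{eq:one}, $Z_k=e^{-\beta S_k}$ is a nonnegative martingale with $Z_0=1$. Ville's inequality \cite{Ville} states that any such martingale satisfies $\mathbb P(\sup_kZ_k\geq\lambda)\leq1/\lambda$ for $\lambda>0$. With \eqref{eq:V}, this yields
\[
\mathbb P\bigl(V_t\leq V_0+2a^2N_t-r\text{ for some }t\geq0\bigr)\leq e^{-\beta r/(2a)},
\qquad r>0,
\]
and the right-hand side depends neither on the graph nor on the initial state.

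The argument for \cite[Theorem~5]{Li} observes that a sequence of wins merging two loads always has positive probability. This probability has no positive lower bound, because payoff gaps can grow, and Theorem~\ref{thm:garbage}(ii) shows that the merger may never happen. We leave open whether complete graphs are the only connected graphs on which complete disposal concentrates the garbage almost surely from every initial state.

\end{document}
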